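\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inv}{^{-1}}
\newcommand{\dx}{\Delta x}
\newcommand{\dl}{\Delta\lambda}
\newcommand{\ball}{\mathcal{B}((x^*,\lambda^*),\delta)}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the error bound for approximate solutions of Newton systems in interior-point methods for bound-constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Newton systems of primal-dual interior-point methods for bound-constrained optimization. Ek and Forsgren introduced a family of approximate solutions that require a linear solve only in the inactive variables. They proved that the error is $\mathcal{O}(\mu^2)$ near the barrier trajectory, where $\mu$ is the barrier parameter. We give a short, self-contained proof. The approximate solutions are rational in the coefficients of the Newton system, and they are exact when the active variables and the inactive multipliers are zero. One application of the mean value inequality then bounds the error for the whole family. No estimate of the barrier trajectory is needed, and no error is followed from one block of the system to another. The argument covers lower and upper bounds, and it does not require a Lipschitz continuous Hessian.

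\medskip\noindent
\textbf{Keywords:} interior-point methods, bound-constrained optimization, approximate Newton directions, error bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the problem
\begin{equation}\tag{NLP}\label{eq:NLP}
\begin{array}{cl}
\textrm{minimize} & f(x)\\
\textrm{subject to} & l\le x\le u,
\end{array}
\end{equation}
where $f:\R^n\to\R$ has a continuous Hessian and the bounds $l<u$ may have infinite components. The notation is lightest for the special case
\begin{equation}\tag{P}\label{eq:P}
\begin{array}{cl}
\textrm{minimize} & f(x)\\
\textrm{subject to} & x\ge 0,
\end{array}
\end{equation}
which we treat first. Appendix~\ref{app:gen} gives the statement and the proof for \eqref{eq:NLP}.

The distinction between active and inactive constraints has long been used to simplify the linear algebra of interior-point methods. For the primal barrier method, Nash and Sofer \cite{NS} and Wright \cite{W} derived approximate Newton directions that avoid the ill-conditioning of the barrier Hessian. For preconditioners built on the same distinction, see, e.g., \cite{FGG,GMPS}. Ek and Forsgren \cite{EF} proposed approximate solutions of the primal-dual Newton system for \eqref{eq:P} and \eqref{eq:NLP}. Their main result, \cite[Theorem~3.5]{EF}, states that these differ from the Newton direction by $\mathcal{O}(\mu^2)$. The version for \eqref{eq:NLP} is stated by analogy as \cite[Theorem~A.6]{EF}.

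The proof in \cite{EF} is the only one that we know of. It quotes three lemmas on the Jacobian and the barrier trajectory, and deduces two more on the sizes of the iterate and of the Newton direction. Two propositions then bound the errors of the partial approximate solutions, and four further estimates carry these errors to the remaining components.

Here this chain is replaced by one substitution and one Lipschitz estimate. We view the whole procedure as a matrix $P$ that acts on an arbitrary right-hand side. Substitution shows that $P$ is the inverse of the Jacobian at complementary points near the solution. This also proves that the Jacobian is nonsingular there. The difference between $P$ and the inverse Jacobian is then a smooth function that vanishes at those points, so it is bounded by a constant times the distance to them.

The formulas and the $\mathcal{O}(\mu^2)$ bound are due to Ek and Forsgren. Exactness at complementary points is implicit in their error identities \cite[(8) and (14)]{EF}, together with their remark that an exact step in the active variables gives exact remaining components. In \cite{EF2}, they analyze other modified Newton directions by treating the modified matrix as a Jacobian at a nearby point. That idea is related to ours, although the analysis again rests on the trajectory lemmas. Nonsingularity of the Jacobian is classical, see \cite{FM}. Our contribution is the observation that exactness and smoothness are enough for the entire theorem.

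Section~\ref{sec:background} fixes the setting. Section~\ref{sec:approx} recalls the approximate solutions and proves the error bound. Section~\ref{sec:example} shows that the order $\mu^2$ is attained, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:background}
Let $x^*$ be a local minimizer of \eqref{eq:P} with multiplier vector $\lambda^*$. We use the Euclidean norm for vectors and the induced norm for matrices. Index sets in subscripts select subvectors and submatrices, and empty blocks are omitted.

\begin{definition}[Active/inactive sets]
Let $\A=\{i:x_i^*=0\}$ and $\I=\{i:x_i^*>0\}$.
\end{definition}

\begin{definition}[Neighborhood]
The open ball with center $(x^*,\lambda^*)$ and radius $\delta$ is denoted by $\ball$.
\end{definition}

\begin{assumption}[Strict local minimizer]\label{ass:1}
It holds that
\[
\nabla f(x^*)=\lambda^*,\qquad x^*\ge0,\qquad \lambda^*_\A>0,\qquad \lambda^*_\I=0,\qquad [\nabla^2f(x^*)]_{\I\I}\succ0 .
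\]
\end{assumption}

This is \cite[Assumption~1]{EF}, second-order sufficiency with strict complementarity, written in terms of $\A$ and $\I$. Let $X=\diag(x)$, $\Lambda=\diag(\lambda)$ and $e=(1,\dots,1)^T$. For a triple $w=(H,x,\lambda)\in\R^{n\times n}\times\R^n\times\R^n$, define
\[
F_\mu(x,\lambda)=\begin{bmatrix}\nabla f(x)-\lambda\\ X\lambda-\mu e\end{bmatrix},
\qquad
J(w)=\begin{bmatrix}H&-I\\ \Lambda&X\end{bmatrix}.
\]
We measure $w$ by the Euclidean norm of all its entries, and put $w^*=(\nabla^2f(x^*),x^*,\lambda^*)$. The linear system $J(w)(\dx,\dl)=(r,c)$ reads
\begin{subequations}\label{eq:sys}
\begin{align}
H\dx-\dl&=r,\label{eq:sys1}\\
\lambda_i\dx_i+x_i\dl_i&=c_i,\qquad i=1,\dots,n.\label{eq:sys2}
\end{align}
\end{subequations}
The Newton direction $(\dx^N,\dl^N)$ for the barrier parameter $\mu^+$ is the solution of \eqref{eq:sys} with the data
\begin{equation}\label{eq:data}
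H=\nabla^2f(x),\qquad (r,c)=-F_{\mu^+}(x,\lambda)=\bigl(\lambda-\nabla f(x),\ \mu^+e-X\lambda\bigr).
\end{equation}

\section{Approximate solutions}\label{sec:approx}
We first list the approximate solutions of \cite{EF}, with their original superscripts, and express them in terms of $r$ and $c$. The error bound is then proved for all of them together.

\subsection{Partial approximate solutions}
For the data \eqref{eq:data} we have $\mu^+-x_i[\nabla f(x)]_i=c_i+x_ir_i$. The partial approximate solutions \cite[(7) and (13)]{EF} are therefore
\begin{subequations}\label{eq:partial}
\begin{align}
\dx_i^S&=\frac{\mu^+-x_i[\nabla f(x)]_i}{\lambda_i+x_iH_{ii}}=\frac{c_i+x_ir_i}{\lambda_i+x_iH_{ii}}, & i&\in\A,\label{eq:xS}\\
\dx_i^C&=\frac{\mu^+}{\lambda_i}-x_i=\frac{c_i}{\lambda_i}, & i&\in\A,\label{eq:xC}\\
\dl_i^C&=\frac{\mu^+}{x_i}-\lambda_i=\frac{c_i}{x_i}, & i&\in\I.\label{eq:lC}
\end{align}
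\end{subequations}

\subsection{Full approximate solution}
Once $\dx_\A$ has been chosen, $\dx_\I=\dx_\I^{ls}$ is found from the reduced system
\begin{equation}\label{eq:red}
\bigl(H_{\I\I}+X_{\I\I}\inv\Lambda_{\I\I}\bigr)\dx_\I+H_{\I\A}\dx_\A
=\mu^+X_{\I\I}\inv e-\nabla f(x)_\I
=r_\I+X_{\I\I}\inv c_\I .
\end{equation}
With $\dx$ known, the multiplier steps are\footnote{In the arXiv version of \cite{EF}, the counterparts of \eqref{eq:lb} and \eqref{eq:lA} are printed with $\nabla f(x)_\A+\lambda_\A$. They are derived from \cite[(24)]{EF}, which has $\nabla f(x)_\A-\lambda_\A=-r_\A$, and we use that sign. The printed sign would add an error tending to $2\lambda_\A^*$. Also, the barrier parameter in these formulas is that of the Newton system being approximated, so we write it as $\mu^+$ throughout.}
\begin{subequations}\label{eq:mult}
\begin{align}
\dl_i^{ls}&=\frac{c_i-\lambda_i\dx_i}{x_i}, & i&\in\I,\label{eq:lI}\\
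\dl_i^{b}&=[H\dx-r]_i, & i&\in\A,\label{eq:lb}\\
\dl_i^{ls}&=\frac{[H\dx-r]_i+x_i(c_i-\lambda_i\dx_i)}{1+x_i^2}, & i&\in\A.\label{eq:lA}
\end{align}
\end{subequations}
A \emph{full approximate solution} is any vector $(\dx,\dl)$ with
\begin{equation}\label{eq:choice}
\dx_i=\begin{cases}\dx_i^S\text{ or }\dx_i^C & i\in\A,\\ \dx_i^{ls} & i\in\I,\end{cases}
\qquad
\dl_i=\begin{cases}\dl_i^{ls}\text{ or }\dl_i^b & i\in\A,\\ \dl_i^{ls}\text{ or }\dl_i^C & i\in\I,\end{cases}
\end{equation}
where the choice is made separately for each component.

Fix such a choice. We now drop the relations \eqref{eq:data} and let $w$ and $(r,c)$ vary freely, with no sign restrictions. The rightmost expressions in \eqref{eq:partial}--\eqref{eq:mult} define a linear map $(r,c)\mapsto(\dx,\dl)$. We denote its matrix by $P(w)$.

\begin{lemma}\label{lem:exact}
Under Assumption~\ref{ass:1}, $P$ is defined and continuously differentiable in a neighborhood of $w^*$. In this neighborhood, $J(w)P(w)=I$ whenever $x_\A=0$ and $\lambda_\I=0$.
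\end{lemma}

\begin{proof}
The formulas are rational in $w$. At $w^*$, each denominator equals $1$, or $\lambda_i^*$ with $i\in\A$, or $x_i^*$ with $i\in\I$, and so is positive. The matrix to be inverted in \eqref{eq:red} equals $[\nabla^2f(x^*)]_{\I\I}\succ0$. This proves the first claim.

Set $x_\A=0$ and $\lambda_\I=0$. The alternatives in \eqref{eq:choice} then coincide, and the formulas become
\begin{align*}
\lambda_i\dx_i&=c_i, & \dl_i&=[H\dx-r]_i, & i&\in\A,\\
x_i\dl_i&=c_i, & [H\dx]_i&=r_i+c_i/x_i=r_i+\dl_i, & i&\in\I.
\end{align*}
The left column is \eqref{eq:sys2} and the right column is \eqref{eq:sys1}. Since $(r,c)$ is arbitrary, $J(w)P(w)=I$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:1}, there exist $\delta,K>0$ with the following property. For every $(x,\lambda)\in\ball$ and every $\mu^+\in\R$, the Newton direction and all full approximate solutions \eqref{eq:choice} for the data \eqref{eq:data} are well defined, and
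\begin{equation}\label{eq:bound}
\|(\dx,\dl)-(\dx^N,\dl^N)\|\le K\,\|X\lambda\|\,\|F_{\mu^+}(x,\lambda)\| .
\end{equation}
In particular, if $\mu>0$, $\|F_\mu(x,\lambda)\|\le C\mu$ and $\mu^+=\sigma\mu$ with $0\le\sigma\le1$, then
\begin{equation}\label{eq:mu2}
\|(\dx,\dl)-(\dx^N,\dl^N)\|\le K(C+\sqrt n)^2\mu^2 .
\end{equation}
\end{theorem}

\begin{proof}
There are finitely many choices in \eqref{eq:choice}, so it suffices to treat one. By Lemma~\ref{lem:exact}, $J(w^*)$ is nonsingular, and hence $E(w)=P(w)-J(w)\inv$ is continuously differentiable near $w^*$. By the mean value inequality, $E$ is Lipschitz continuous, with some constant $L>0$, on a small closed ball $W$ centered at $w^*$. Shrink $W$ so that, for some $\gamma>0$, its points satisfy $\lambda_i\ge\gamma$ for $i\in\A$ and $x_i\ge\gamma$ for $i\in\I$.

For $w\in W$, let $\bar w$ be obtained from $w$ by setting $x_\A$ and $\lambda_\I$ to zero. These coordinates vanish at the center $w^*$, so $\bar w\in W$. Lemma~\ref{lem:exact} gives $E(\bar w)=0$, and thus
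\begin{equation}\label{eq:key}
\|E(w)\|=\|E(w)-E(\bar w)\|\le L\,\|(x_\A,\lambda_\I)\|\le\frac L\gamma\,\|X\lambda\| .
\end{equation}
Since $\nabla^2f$ is continuous, there is a $\delta>0$ such that $w=(\nabla^2f(x),x,\lambda)\in W$ for all $(x,\lambda)\in\ball$. The error vector in \eqref{eq:bound} is $-E(w)F_{\mu^+}(x,\lambda)$, so \eqref{eq:bound} holds with $K=L/\gamma$. Finally, the triangle inequality bounds both $\|X\lambda\|$ and $\|F_{\sigma\mu}(x,\lambda)\|$ by $\|F_\mu(x,\lambda)\|+\sqrt n\,\mu$, which gives \eqref{eq:mu2}.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~3.5]{EF}. That result concerns $0<\sigma<1$, $0<\mu\le\bar\mu$, and points with $\|F_\mu(x,\lambda)\|=\mathcal{O}(\mu)$ that are sufficiently close to the barrier trajectory $(x^\mu,\lambda^\mu)$. The trajectory is the branch of solutions of $F_\mu=0$ that tends to $(x^*,\lambda^*)$ as $\mu\to0$. Choose $\bar\mu$ so that it stays within $\delta/2$ of $(x^*,\lambda^*)$ for $0<\mu\le\bar\mu$. Every point at distance less than $\delta/2$ from $(x^\mu,\lambda^\mu)$ then lies in $\ball$, and \eqref{eq:mu2} is the required bound.

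The sharper estimate that \cite{EF} records for \eqref{eq:lI} also follows. For $i\in\I$, \eqref{eq:sys2} and \eqref{eq:lI} give
\[
\dl_i^{ls}-\dl_i^N=-\frac{\lambda_i}{x_i}\,(\dx_i-\dx_i^N).
\]
Since $|\lambda_i/x_i|\le\|X\lambda\|/\gamma^2$, this error is $\mathcal{O}(\mu^3)$ under the hypotheses of \eqref{eq:mu2}.

\section{An example}\label{sec:example}
The exponent in \eqref{eq:mu2} cannot be increased, whichever choice is made in \eqref{eq:choice}. Let $f(x)=x_1+x_2+x_1x_2$. Assumption~\ref{ass:1} holds with $x^*=0$, $\lambda^*=e$ and $\I=\emptyset$. For $t>0$, the point $x=te$, $\lambda=(1+t)e$ solves $F_\mu(x,\lambda)=0$ with $\mu=t(1+t)$. For $\mu^+=\sigma\mu$ with $0<\sigma<1$, we get $r=0$ and $c=-(1-\sigma)\mu e$. Hence $\dx^N=c/(1+2t)$ and $\dx^S=\dx^C=c/(1+t)$, so that
\[
|\dx_i-\dx_i^N|=\frac{(1-\sigma)\mu^2}{(1+t)^2(1+2t)},\qquad i=1,2 .
\]
As $t\to0$, this is asymptotic to $(1-\sigma)\mu^2$.

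\section{Conclusions}\label{sec:conc}
The error bound of Ek and Forsgren follows from the two properties in Lemma~\ref{lem:exact}: their procedure is smooth near the solution, and it is exact at nearby complementary points. The proof of Theorem~\ref{thm:main} uses nothing else about the formulas, so it applies to any other linear procedure with these properties. Because $H$ is an independent variable that is held fixed in \eqref{eq:key}, the Lipschitz condition on $\nabla^2f$ assumed in \cite{EF} is not needed. As in \cite{EF}, the result assumes strict complementarity and uses the true active set.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{theorem}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{The general case}\label{app:gen}
Number the finite bounds of \eqref{eq:NLP} by $k=1,\dots,m$, and let bound $k$ act on the variable with index $i=i(k)$. Put $s_k=x_i-l_i$ and $\varepsilon_k=1$ for a lower bound, and $s_k=u_i-x_i$ and $\varepsilon_k=-1$ for an upper bound. Let $S=\diag(s)$, and let $B$ be the $m\times n$ matrix with $[Bv]_k=\varepsilon_kv_{i(k)}$. The vector $\lambda\in\R^m$ collects the multipliers called $\lambda^l$ and $\lambda^u$ in \cite{EF}. For $w=(H,s,\lambda)$, define
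\[
F_\mu(x,\lambda)=\begin{bmatrix}\nabla f(x)-B^T\lambda\\ S\lambda-\mu e\end{bmatrix},
\qquad
J(w)=\begin{bmatrix}H&-B^T\\ \Lambda B&S\end{bmatrix}.
\]
The Newton direction solves $J(w)(\dx,\dl)=(r,c)$ with $H=\nabla^2f(x)$, $s=s(x)$ and $(r,c)=-F_{\mu^+}(x,\lambda)$. Write $s^*=s(x^*)$ and $w^*=(\nabla^2f(x^*),s^*,\lambda^*)$.

\begin{definition}[Active/inactive sets]
The active and inactive bounds are $\A=\{k:s_k^*=0\}$ and $\I=\{k:s_k^*>0\}$. The corresponding rows of $B$ form $B_\A$ and $B_\I$. The active and inactive variables are $\A_x=\{i(k):k\in\A\}$ and $\I_x=\{1,\dots,n\}\setminus\A_x$.
\end{definition}

Since $l<u$, the map $k\mapsto i(k)$ is a bijection from $\A$ to $\A_x$. Second-order sufficiency, with strict complementarity between the slacks and the multipliers, now takes the following form.

\begin{assumption}\label{ass:2}
It holds that
\[
\nabla f(x^*)=B^T\lambda^*,\qquad s^*\ge0,\qquad \lambda^*_\A>0,\qquad \lambda^*_\I=0,\qquad [\nabla^2f(x^*)]_{\I_x\I_x}\succ0 .
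\]
\end{assumption}

\subsubsection*{Partial approximate solutions}
For $s>0$, elimination of $\dl$ gives the Schur complement system
\begin{equation}\label{eq:gschur}
(H+B^TS\inv\Lambda B)\dx=r+B^TS\inv c .
\end{equation}
We absorb the contributions of the inactive bounds into
\[
\tilde H=H+B_\I^TS_{\I\I}\inv\Lambda_{\I\I}B_\I,\qquad \tilde r=r+B_\I^TS_{\I\I}\inv c_\I .
\]
For $k\in\A$, $i=i(k)$ and $j\in\I$, the partial approximate solutions of \cite[Appendix~A.1]{EF} are
\begin{equation}\label{eq:gpartial}
\dx_i^S=\frac{\varepsilon_kc_k+s_k\tilde r_i}{\lambda_k+s_k\tilde H_{ii}},\qquad
\dx_i^C=\frac{\varepsilon_kc_k}{\lambda_k},\qquad
\dl_j^C=\frac{c_j}{s_j}.
\end{equation}
The first is the solution of row $i$ of \eqref{eq:gschur} without its off-diagonal entries, with numerator and denominator multiplied by $s_k$.

\subsubsection*{Full approximate solutions}
Choose $\dx_i^S$ or $\dx_i^C$ for each $i\in\A_x$. The rows $\I_x$ of \eqref{eq:gschur} involve no active bound, and they determine $\dx_{\I_x}$ by
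\begin{equation}\label{eq:gred}
\tilde H_{\I_x\I_x}\dx_{\I_x}+H_{\I_x\A_x}\dx_{\A_x}=\tilde r_{\I_x}.
\end{equation}
The multiplier steps are
\begin{subequations}\label{eq:gmult}
\begin{align}
\dl_j^{ls}&=\frac{c_j-\lambda_j[B\dx]_j}{s_j}, & j&\in\I,\label{eq:glI}\\
\dl_k^{b}&=\varepsilon_k\bigl[H\dx-r-B_\I^T\dl_\I^{ls}\bigr]_{i(k)}, & k&\in\A,\label{eq:glb}\\
\dl_k^{ls}&=\frac{\dl_k^b+s_k(c_k-\lambda_k[B\dx]_k)}{1+s_k^2}, & k&\in\A.\label{eq:glA}
\end{align}
\end{subequations}
A full approximate solution takes $\dl_j^{ls}$ or $\dl_j^C$ for each $j\in\I$, and $\dl_k^{ls}$ or $\dl_k^b$ for each $k\in\A$. For a fixed choice, let $P(w)$ be the matrix of the map $(r,c)\mapsto(\dx,\dl)$. All entries of $w$, including the slacks, are treated as independent variables.

\begin{lemma}\label{lem:gexact}
Under Assumption~\ref{ass:2}, $P$ is defined and continuously differentiable in a neighborhood of $w^*$. In this neighborhood, $J(w)P(w)=I$ whenever $s_\A=0$ and $\lambda_\I=0$.
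\end{lemma}

\begin{proof}
The formulas are rational in $w$. At $w^*$, each denominator equals $1$, or $\lambda_k^*$ with $k\in\A$, or $s_j^*$ with $j\in\I$, and $\tilde H_{\I_x\I_x}=[\nabla^2f(x^*)]_{\I_x\I_x}\succ0$. This proves the first claim.

Set $s_\A=0$ and $\lambda_\I=0$. The alternatives coincide, and they give $\lambda_k[B\dx]_k=c_k$ for $k\in\A$ and $s_j\dl_j=c_j$ for $j\in\I$. That is, $\Lambda B\dx+S\dl=c$. Moreover, $\tilde H=H$ and $\tilde r=r+B_\I^T\dl_\I$. Let $v=H\dx-r-B_\I^T\dl_\I$. Then \eqref{eq:gred} says that $v_{\I_x}=0$, and \eqref{eq:glb} says that $v_{i(k)}=\varepsilon_k\dl_k$ for $k\in\A$. Since $k\mapsto i(k)$ is a bijection from $\A$ to $\A_x$, we get $v=B_\A^T\dl_\A$. That is, $H\dx-B^T\dl=r$.
\end{proof}

\begin{theorem}\label{thm:gen}
Under Assumption~\ref{ass:2}, there exist $\delta,K>0$ such that, for every $(x,\lambda)\in\ball$ and every $\mu^+\in\R$, the Newton direction and all full approximate solutions are well defined, and
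\[
\|(\dx,\dl)-(\dx^N,\dl^N)\|\le K\,\|S\lambda\|\,\|F_{\mu^+}(x,\lambda)\| .
\]
If $\mu>0$, $\|F_\mu(x,\lambda)\|\le C\mu$ and $\mu^+=\sigma\mu$ with $0\le\sigma\le1$, then the right-hand side is at most $K(C+\sqrt m)^2\mu^2$.
\end{theorem}

\begin{proof}
Fix one of the finitely many choices. By Lemma~\ref{lem:gexact}, $J(w^*)$ is nonsingular and $E=P-J\inv$ has a Lipschitz constant $L>0$ on a small closed ball $W$ centered at $w^*$. We may assume that all components of $\lambda_\A$ and $s_\I$ are at least $\gamma>0$ on $W$. Setting $s_\A$ and $\lambda_\I$ to zero takes $w\in W$ to a point of $W$ at which $E$ vanishes. Hence
\[
\|E(w)\|\le L\,\|(s_\A,\lambda_\I)\|\le\frac L\gamma\,\|S\lambda\| .
\]
Choose $\delta$ so that $w=(\nabla^2f(x),s(x),\lambda)\in W$ on $\ball$. The error vector is $-E(w)F_{\mu^+}(x,\lambda)$, which gives the first bound with $K=L/\gamma$. The second follows because $\|S\lambda\|$ and $\|F_{\sigma\mu}(x,\lambda)\|$ are both at most $\|F_\mu(x,\lambda)\|+\sqrt m\,\mu$.
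\end{proof}

By the argument given after Theorem~\ref{thm:main}, this contains \cite[Theorem~A.6]{EF}. Two formulas for upper bounds are printed slightly differently there. In \eqref{eq:glI}, the term $\lambda_j[B\dx]_j$ has the opposite sign when $i(j)\in\A_x$. In \eqref{eq:glA}, the denominator is $1+s_k$. Neither difference affects smoothness near $w^*$, and both disappear when $s_\A=0$ and $\lambda_\I=0$. Lemma~\ref{lem:gexact} and Theorem~\ref{thm:gen} therefore hold for the printed formulas as well.

\end{document}
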